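# Optimal Depth Separation for Boltzmann Machines with Real-Valued Visible Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic question about Boltzmann machines is whether a second hidden layer can save exponentially many units. Martens, Chattopadhyay, Pitassi and Zemel gave an explicit distribution that is hard for restricted Boltzmann machines (RBMs) with bounded weights, and asked for an exponential lower bound with no assumption on the weights. We answer both questions for Gaussian visible units, with error measured by likelihood. We give an explicit smooth density on $\mathbb R^d$ that is approximated in KL divergence by a deep Boltzmann machine, and by a deep belief network, with two hidden layers, polynomial size and polynomial weights. In contrast, every RBM with at most $d^{d/40}$ hidden units and arbitrary real parameters has KL divergence at least $d/20$. Its expected log-likelihood exceeds that of a standard Gaussian by at most $d^{-\Omega(d)}$. The bound is optimal up to the constant in the exponent. It also holds for every product of experts in which each expert is an arbitrary continuous function of at most $d/4000$ linear projections, with an additive error of one nat in place of $d^{-\Omega(d)}$.

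## 1 Introduction

Restricted Boltzmann machines (Smolensky, 1986; Freund and Haussler, 1991) are undirected generative models with one hidden layer. They are the building blocks of deep belief networks (DBNs; Hinton et al., 2006) and deep Boltzmann machines (DBMs; Salakhutdinov and Hinton, 2009). Large enough RBMs are already universal approximators (Le Roux and Bengio, 2008). Hence, a representational advantage of depth must come from efficiency, and proving it requires a lower bound for RBMs on a distribution that a small deep model can express.

For binary visible units, Martens et al. (2013) proved an exponential lower bound for a distribution defined by the inner-product function. Their bound assumes that the weights are not too large, and they posed the removal of this assumption as an open problem. Gao and Duan (2017) separated restricted from deep machines as representations of quantum states, under a complexity assumption. See also Reinhart and De les Coves (2026) for recent work on efficient representation by Boltzmann machines.

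We study Gaussian visible units, the standard choice for real-valued data. Here Krause et al. (2013) and Gu et al. (2022) proved universal approximation results, and the latter also gave qualified lower bounds for classes of smooth targets. We measure error by the divergence $\mathrm{KL}(q\|p)$ from the target $q$ to the model $p$, which is the objective of maximum-likelihood training. We require the target to be *benign*: its log-density is efficiently computable and varies at a polynomial rate. Thus, hardness cannot come from exponentially fine oscillations.

**Size lower bounds.** For an explicit benign density $q$ on $\mathbb R^d$, we show:

- Every RBM with at most $d^{d/40}$ hidden units loses a constant number of nats per dimension. Its weights, biases and covariance matrix are unrestricted. Up to an error of $d^{-\Omega(d)}$, it does no better than a standard Gaussian.
- The same loss per dimension holds for products of arbitrary experts, each depending on up to $d/4000$ linear projections of the input. Hence, changing the type of the hidden units does not help.

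**Depth separation.** We complement this with two upper bounds:

- A DBM or a DBN with two hidden layers achieves $\mathrm{KL}(q\|p)\le\epsilon$ with size and weights $\mathrm{poly}(d/\epsilon)$.
- For every benign density, an RBM achieves this with $(d/\epsilon)^{O(d)}$ hidden units. Hence, our separation between $\mathrm{poly}(d)$ and $d^{\Theta(d)}$ is the largest possible for benign densities.

**Connection to feedforward networks and threshold circuits.** The log-density of an RBM is computed by a depth-2 network. Eldan and Shamir (2016) proved a $2^{\Omega(d)}$ lower bound for such networks with arbitrary weights. Daniely (2017) proved a $d^{\Omega(d)}$ bound, for an oscillating function of an inner product, under an exponential bound on the weights. Both results concern $L_2$ approximation. They do not bound likelihood, which controls the log-density only in $L_1$: with unrestricted weights, a large $L_2$ error may come from a set that is irrelevant to the likelihood. Domingo-Enrich (2022) gave a related separation for discriminators of bounded norm.

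Another route is to simulate RBMs by depth-2 threshold circuits. A recent average-case lower bound of $2^{\Omega(d^{1/12})}$ holds for these circuits with arbitrary weights (see Tomar, 2026, and reference [14] there). Bounds derived from it are only stretched-exponential, although this route is suited to binary units and to weaker notions of error. Our proof is independent of it and uses the continuous domain. We make no claim about binary visible units or total variation distance.

We split the input between two parties, as in the communication lower bounds for threshold circuits (Nisan, 1993) and for ReLU networks with real weights (Vardi et al., 2021). An expert may have infinite rank across this split. The main step is to perturb one party's input so that all experts have small rank *exactly*, while the likelihood barely changes. Exactness is what makes the size of the weights irrelevant.

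## 2 Preliminaries

**Notations.** Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. We write $[t]_+=\max\{0,t\}$, $\mathrm{sp}(t)=\log(1+e^t)$ and $\mathrm{sig}=\mathrm{sp}'$. The positive and negative parts of a function $f$ are $f_+$ and $f_-$. The standard Gaussian measure and its density, in any dimension, are denoted by $\gamma$. We use the standard inequality
$$\mathbb E_q F\le \mathrm{KL}(q\|\gamma)+\log\mathbb E_\gamma e^F. \tag{1}$$

**RBMs and products of experts.** An *RBM* with $m$ hidden units is a probability density on $\mathbb R^d$ of the form
$$p(z)\propto\sum_{h\in\{0,1\}^m}e^{-z^\top Az/2+b^\top z+h^\top Wz+c^\top h}=\exp\Big(-\tfrac12z^\top Az+b^\top z+\sum_{j=1}^m\mathrm{sp}(w_j^\top z+c_j)\Big),$$
where $A$ is positive definite. It is *isotropic* if $A$ is a multiple of the identity.

A *$k$-dimensional expert* is a function $z\mapsto g(Wz)$, where $W\in\mathbb R^{k\times d}$ and $g:\mathbb R^k\to\mathbb R$ is measurable and bounded on bounded sets. A probability density $p$ is a *product of $m$ such experts* if $\log p$ is their sum plus a polynomial of degree at most 2. Every RBM has this form with $k=1$.

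**Deep models.** Both deep models have binary hidden layers $h$ and $h'$. Their *size* is the total number of hidden units. A *DBM* (in the Gaussian form of Cho et al., 2013) is a density
$$p(z)\propto\sum_{h,h'}\exp\Big(-\frac{\|z\|^2}{2\sigma^2}+b^\top z+h^\top Wz+c^\top h+h'^\top Uh+c'^\top h'\Big).$$
In a *DBN*, the pair $(h,h')$ has probability proportional to $\exp(c^\top h+h'^\top Uh+c'^\top h')$, and then $z\sim\mathcal N(b+Mh,\sigma^2I)$. Bounds on the weights refer to all parameters, including $1/\sigma$.

**Benign densities.** The following is an analogue for densities of the benign functions of Vardi et al. (2021).

**Definition 2.1.** A density $q\propto\gamma e^{\Phi}$ is *benign* if $\Phi$ is computable in polynomial time, and for some $H=\mathrm{poly}(d)$ and all $z,z'$,
$$|\Phi(z)|\le H,\qquad |\Phi(z)-\Phi(z')|\le H(1+\|z\|+\|z'\|)\|z-z'\|.$$

**The target density.** Let $d=2n$, and write $z=(x,y)$ with $x,y\in\mathbb R^n$. Let $r=\lfloor n/2\rfloor$, and let $P\le 2n$ be the smallest prime larger than $n$. Let $G$ be the $n\times r$ integer matrix with $G_{il}=i^{l-1}\bmod P$, which generates a Reed–Solomon code. Define
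$$\theta_l(z)=n\sum_{i=1}^nG_{il}x_iy_i,\qquad \Phi(z)=\sum_{l=1}^r\cos\theta_l(z),\qquad q(z)=\frac{\gamma(z)e^{\Phi(z)}}{Z}, \tag{2}$$
where $Z=\mathbb E_\gamma e^\Phi$. Since $|\Phi|\le n/2$ and $0\le G_{il}\le2n$, we have
$$e^{-n}\le q/\gamma\le e^n,\qquad |\Phi(x,y)-\Phi(x',y')|\le n^3\big(\|y\|\|x-x'\|+\|x'\|\|y-y'\|\big). \tag{3}$$
In particular, $q$ is benign. Whenever we discuss this density, $d$ is even and larger than an absolute constant.

## 3 Size lower bounds

Because $\gamma$ is an RBM with no hidden units, divergence $\mathrm{KL}(q\|\gamma)$ is trivial to achieve. The following theorem shows that any noticeable improvement requires $d^{\Omega(d)}$ experts.

**Theorem 3.1.** *Let $q$ be the density in (2). Then $\mathrm{KL}(q\|\gamma)\ge d/20+1$. Moreover, let $m\ge0$, $k\ge1$ and $\epsilon\in(0,1]$ satisfy*
$$(m+1)(d/\epsilon)^{40k}\le d^{d/25}.$$
*Then every product $p$ of $m$ $k$-dimensional experts satisfies*
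$$\mathrm{KL}(q\|p)\ge \mathrm{KL}(q\|\gamma)-\epsilon .$$

*Proof idea (see Appendix A for the complete proof).* Let $f=\log(p/\gamma)$. We need to show that $\mathbb E_qf\le\epsilon$.

We resample the length of $x$ within a thin shell, and resample its direction using a polynomial kernel on the sphere. This averaging preserves $\gamma$ and changes $q$ by a factor close to 1. It commutes with rotations, so on each shell it turns an expert into a polynomial in only $k$ projections of $x/\|x\|$. Hence, the averaged $f$ is a short sum of products $u(x)v(y)$.

The distance of the code implies that bounded products of this form cannot distinguish $q$ from $\gamma$. The terms of our sum may be huge and cancel each other. However, if $\mathbb E_qf\ge0$ then the sum is bounded in $L_1$. After a change of basis, every term is then bounded outside a small set. This set cannot contribute much to the likelihood, since $p$ integrates to 1. ∎

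Taking $k=1$ and $\epsilon=d^{-d/4000}$ gives the bound for RBMs.

**Corollary 3.1.** *Every RBM $p$ with at most $d^{d/40}$ hidden units and arbitrary real parameters satisfies*
$$\mathbb E_q\log p\le\mathbb E_q\log\gamma+d^{-d/4000}\qquad\text{and}\qquad \mathrm{KL}(q\|p)\ge d/20 .$$

**Remark 3.1 (Other hidden units).** Integrating out a hidden unit with base measure $\nu$ gives the expert $g(t)=\log\int e^{th}d\nu(h)$. Hence, Corollary 3.1 holds whenever this integral is finite for all $t$, for example for Gaussian, rectified Gaussian and Poisson units. It also holds for projection pursuit density models (Friedman et al., 1984) with positive continuous factors, and for energies given by depth-2 networks with any continuous activation.

**Remark 3.2 (Connections between hidden units).** With $\epsilon=1$, Theorem 3.1 gives $\mathrm{KL}(q\|p)\ge d/20$ for all $k\le d/4000$ and $m\le d^{d/40}$. Summing out a connected group of $k$ binary hidden units gives one $k$-dimensional expert. Thus, the bound holds for every Boltzmann machine of size at most $d^{d/40}$ whose hidden units form components of at most $d/4000$ units.

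## 4 Depth separation

We now show that one additional hidden layer suffices.

**Theorem 4.1.** *Let $q$ be the density in (2), and let $\epsilon\in(0,1]$. There is a DBM $p$ with two hidden layers, whose size and weights are at most $\mathrm{poly}(d/\epsilon)$, such that $\mathrm{KL}(q\|p)\le\epsilon$. The same holds for DBNs.*

*Proof idea (see Appendix B for the complete proof).* The first hidden layer holds a one-hot encoding of each pair $(x_i,y_i)$, rounded to a grid. In this encoding both $z$ and the phases $\theta_l$ are linear. The second hidden layer can add to the log-probability any function of a linear form with small integer coefficients. We use it to enforce the encoding and to add the terms $\cos\theta_l$. ∎

The next theorem shows that the lower bound has the right order, and that no other benign density gives a larger one.

**Theorem 4.2.** *For every benign density $q$ and every $\epsilon\in(0,1]$, there is an isotropic RBM $p$ with $(d/\epsilon)^{O(d)}$ hidden units such that $\mathrm{KL}(q\|p)\le\epsilon$.*

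*Proof idea (see Appendix B for the complete proof).* We approximate $\Phi$ by a trigonometric polynomial. Many softplus units with equally spaced biases add up to nearly a quadratic, and a periodic displacement of their biases adds a cosine. As in Gu et al. (2022), the Gaussian term of the RBM cancels the quadratic. ∎

**Corollary 4.1.** *Let $\epsilon\in(0,1]$ with $1/\epsilon\le\mathrm{poly}(d)$. The number of hidden units needed to approximate the density in (2) within KL divergence $\epsilon$ is $d^{\Theta(d)}$ with one hidden layer and unrestricted weights. It is $\mathrm{poly}(d)$ with two hidden layers and polynomial weights.*

## A Proofs for Section 3

### A.1 Proof of Theorem 3.1

Let $R=q/\gamma$, $B=e^n$ and $\delta=2e^nn^{-n/4}$. By (3), $1/B\le R\le B$. We say that $F(x,y)$ has *rank at most $\rho$* if $F(x,y)=\sum_{i=1}^\rho u_i(x)v_i(y)$ for bounded measurable functions $u_i,v_i$. We use three lemmas, proved in Sections A.2–A.4.

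**Lemma A.1.** *For all measurable $u,v:\mathbb R^n\to[-1,1]$,*
$$\big|\mathbb E_\gamma[(R-1)u(x)v(y)]\big|\le\delta.$$
*Moreover, $\mathrm{KL}(q\|\gamma)\ge d/20+1$.*

**Lemma A.2.** *Let $\eta\in(0,1]$. If $F$ has rank at most $\rho$ and $\mathbb E_\gamma e^F\le1+\eta$, then*
$$\mathbb E_qF\le5B\sqrt\eta+4B^2\delta\rho^3/\eta^2 .$$

**Lemma A.3.** *Let $L\ge n$ be an integer and $X=\{x\in\mathbb R^n:\|x\|\le L\}$. There is a bounded symmetric function $t\ge0$ on $X\times X$, with $\int_Xt(x,x')\,d\gamma(x')=1$ for all $x\in X$, such that the operator*
$$(TF)(x,y)=\int_Xt(x,x')F(x',y)\,d\gamma(x')$$
*has the following properties on $X\times X$:*

1. *$|TR-R|\le5R/L^2$.*
2. *If $F$ is a $k$-dimensional expert, then $TF$ has rank at most $L^{36k}$.*

The first claim of the theorem is part of Lemma A.1. For the second, let $f=\log(p/\gamma)$, so that $\mathbb E_\gamma e^f=1$. A polynomial of degree at most 2 is a sum of $d$ univariate functions in an eigenbasis of its quadratic part. Hence, $f$ is a sum of $m+d$ experts of dimension $k$.

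By (1), $\mathbb E_qf_+\le n+\log2$. Thus $\mathbb E_qf\in[-\infty,\infty)$ is well defined, and
$$\mathrm{KL}(q\|p)=\mathrm{KL}(q\|\gamma)-\mathbb E_qf.$$
Assume toward a contradiction that $\mathbb E_qf>\epsilon$. Then $\mathbb E_q|f|\le2\mathbb E_qf_+\le4n$.

Let $L=\lceil n/\epsilon\rceil\le d/\epsilon$ and $\eta=(\epsilon/(20B))^2$. Take $X$ and $T$ from Lemma A.3, and let $\Omega=X\times X$. Markov's inequality for $e^{\|x\|^2/4}$ gives
$$\gamma(\Omega^c)\le2\cdot2^{n/2}e^{-L^2/4}\le\eta.$$
Define $F=Tf$ on $\Omega$ and $F=0$ elsewhere. Its rank is at most $\rho=(m+d)L^{36k}$. By Jensen's inequality and the symmetry of $t$,
$$\mathbb E_\gamma e^F\le\mathbb E_\gamma[1_\Omega\, Te^f]+\eta=\mathbb E_\gamma[1_\Omega e^f]+\eta\le1+\eta .$$

We now compare $\mathbb E_qF$ with $\mathbb E_qf$. Since $f_+^2\le e^f$, the Cauchy–Schwarz inequality gives
$$\mathbb E_q[f1_{\Omega^c}]\le B\,\mathbb E_\gamma[f_+1_{\Omega^c}]\le B\sqrt\eta=\epsilon/20 .$$
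The function $f$ is bounded on $\Omega$, so by symmetry $\mathbb E_qF=\mathbb E_\gamma[1_\Omega(TR)f]$. Therefore,
$$\big|\mathbb E_qF-\mathbb E_q[f1_\Omega]\big|\le\frac5{L^2}\mathbb E_q|f|\le\frac{20n}{L^2}\le\frac\epsilon4 .$$
It follows that $\mathbb E_qF\ge\epsilon/2$.

Since $5B\sqrt\eta=\epsilon/4$, Lemma A.2 yields $4B^2\delta\rho^3/\eta^2\ge\epsilon/4$. Substituting $B$, $\delta$ and $\eta$, we get
$$\rho^3\ge\frac{\epsilon^5n^{n/4}}{32\cdot20^4e^{7n}},\qquad\text{and hence}\qquad\rho\ge\epsilon^2n^{n/12}e^{-3n}.$$
On the other hand, $\rho\le(m+1)(d/\epsilon)^{37k}$. Thus, for large $d$,
$$(m+1)(d/\epsilon)^{39k}\ge n^{n/12}e^{-3n}>d^{d/25},$$
contrary to the assumption of the theorem. ∎

### A.2 Proof of Lemma A.1

We start with a Gaussian analogue of Lindsey's lemma. Consider the operator on $L_2(\mathbb R,\gamma)$ with kernel $e^{\mathrm i\lambda st}$. Its norm is at most 1, since the kernel has modulus 1. For $\lambda\ne0$, Plancherel's theorem and the bound $\gamma\le(2\pi)^{-1/2}$ give
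$$\Big|\iint e^{\mathrm i\lambda st}u(s)v(t)\gamma(s)\gamma(t)\,ds\,dt\Big|\le\sqrt{\frac{2\pi}{|\lambda|}}\,\|u\gamma\|_{L_2(\mathbb R)}\|v\gamma\|_{L_2(\mathbb R)}\le\frac{\|u\|_{L_2(\gamma)}\|v\|_{L_2(\gamma)}}{\sqrt{|\lambda|}}.$$
So the norm is also at most $|\lambda|^{-1/2}$.

Let $a\in\mathbb Z^r\setminus\{0\}$, and divide it by the largest power of $P$ that divides all its entries. The result is the coefficient vector of a nonzero polynomial over $\mathbb F_P$ of degree less than $r$. This polynomial has fewer than $r$ roots, so $Ga$ has at least $n/2$ nonzero entries.

Now $e^{\mathrm i\langle a,\theta\rangle}=\prod_ie^{\mathrm in(Ga)_ix_iy_i}$, and operator norms multiply under tensor products. Hence, for $|u|,|v|\le1$,
$$\big|\mathbb E_\gamma[e^{\mathrm i\langle a,\theta\rangle}u(x)v(y)]\big|\le n^{-n/4}. \tag{4}$$

We have $e^{\cos s}=\sum_{j\in\mathbb Z}I_je^{\mathrm ijs}$, where $I_j=I_j(1)>0$ are values of the modified Bessel functions and $\sum_jI_j=e$. Expanding $e^\Phi$ and applying (4) to the nonconstant terms gives
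$$\big|\mathbb E_\gamma[(e^\Phi-I_0^r)u(x)v(y)]\big|\le e^rn^{-n/4}.$$
In particular, $|Z-I_0^r|\le e^rn^{-n/4}$. Since $R-1=(e^\Phi-Z)/Z$ and $Z\ge e^{-r}$, the first claim follows.

The Fourier coefficients of $e^{\cos s}\cos s$ are positive, sum to $e$, and have constant term $I_1$. The same argument gives
$$\big|\mathbb E_\gamma[e^\Phi\cos\theta_l]-I_1I_0^{r-1}\big|\le e^rn^{-n/4}.$$
Therefore,
$$\mathrm{KL}(q\|\gamma)=\mathbb E_q\Phi-\log Z=r\,(I_1/I_0-\log I_0)+o(1).$$
Here $I_0=1.2660\ldots$ and $I_1=0.5651\ldots$, so the coefficient of $r$ exceeds $0.21$. Since $r\ge d/4-1/2$, the second claim holds for large $d$. ∎

### A.3 Proof of Lemma A.2

We may assume that $\mathbb E_qF\ge0$. Both $F_+$ and $F_+^2$ are at most $e^F$, so each has expectation at most 2 under $\gamma$. Also,
$$\mathbb E_\gamma F_-\le B\,\mathbb E_qF_-\le B\,\mathbb E_qF_+\le2B^2.$$
Thus, $\mathbb E_\gamma|F|\le4B^2$.

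We use a well-conditioned basis, as in $\ell_1$ regression (Dasgupta et al., 2009). Auerbach's lemma states that every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm 1. Apply it to the span in $L_1(\gamma)$ of the $x$-factors of $F$. We obtain, almost everywhere, a representation $F=\sum_iu_i(x)v_i(y)$ with at most $\rho$ terms, where
$$\mathbb E_\gamma|u_i|=1,\qquad |v_i(y)|\le\mathbb E_{x\sim\gamma}|F(x,y)|.$$
The $v_i$ are linear combinations of the original $y$-factors, so they are measurable, and $\mathbb E_\gamma|v_i|\le4B^2$. Let
$$S=\Big\{x:\sum_i|u_i(x)|\le\frac\rho\eta\Big\}\times\Big\{y:\sum_i|v_i(y)|\le\frac{4B^2\rho}\eta\Big\}.$$
By Markov's inequality, $\gamma(S^c)\le2\eta$. We write
$$\mathbb E_qF=\mathbb E_\gamma[(R-1)F1_S]+\mathbb E_\gamma[F1_S]+\mathbb E_\gamma[RF1_{S^c}]$$
and bound the three terms.

- Since $S$ is a product set, Lemma A.1 applies to each summand of $F1_S$. The first term is therefore at most $\rho\cdot\delta\cdot(\rho/\eta)(4B^2\rho/\eta)$.
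- The second term is at most $\mathbb E_\gamma[(e^F-1)1_S]\le(1+\eta)-(1-2\eta)=3\eta$.
- By the Cauchy–Schwarz inequality, the third term is at most $B\sqrt{2}\sqrt{2\eta}=2B\sqrt\eta$.

Since $3\eta\le3B\sqrt\eta$, the lemma follows. ∎

### A.4 Proof of Lemma A.3

Let $J=L^7$ and $D=J^4$. Partition $X$ into $J$ concentric shells of width $L/J$. Write $\hat x=x/\|x\|$, with an arbitrary unit vector for $x=0$. Set $t(x,x')=0$ if $x$ and $x'$ lie in different shells. If both lie in the shell $S$, set
$$t(x,x')=\frac{(1+\langle\hat x,\hat x'\rangle)^D}{c_D\,\gamma(S)},$$
where $c_D$ is the mean of the numerator over a uniformly random unit vector $\hat x'$. This mean does not depend on $\hat x$, so $t$ is symmetric. It integrates to 1 because the length and direction of a Gaussian vector are independent.

**Part (1).** Fix $x,y\in X$, and draw $x'$ from $t(x,x')\,d\gamma(x')$. The density of $\hat x'$ on the sphere is proportional to $(1-\|\hat x-\hat x'\|^2/4)^D$.

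The sphere is covered by at most $(6J)^n$ caps of Euclidean radius $1/(2J)$, so each such cap has measure at least $(6J)^{-n}$. Hence,
$$\Pr\big[\|\hat x-\hat x'\|>1/J\big]\le(6J)^n\left(\frac{1-1/(4J^2)}{1-1/(16J^2)}\right)^D\le(6J)^ne^{-J^2/8}\le\frac1{BL^2}.$$
Let $\Delta=\Phi(x',y)-\Phi(x,y)$. If $\|\hat x-\hat x'\|\le1/J$, then $\|x-x'\|\le2L/J$. In this case (3) gives $|\Delta|\le2n^3L^2/J\le2/L^2$, and so $|e^\Delta-1|\le4/L^2$. In all cases, $|e^\Delta-1|\le B$. Therefore,
$$\left|\frac{(TR)(x,y)}{R(x,y)}-1\right|\le\mathbb E|e^\Delta-1|\le\frac5{L^2}.$$

**Part (2).** Write $F(x,y)=g(W_1x+W_2y)$. Let $E$ be the row space of $W_1$, so that $\dim E\le k$. For a vector $w$, let $w_E$ and $w_\perp$ be its projections onto $E$ and $E^\perp$.

Let $O$ be a Haar-random orthogonal map that fixes $E$ pointwise. Replacing $x'$ by $Ox'$ preserves $\gamma$, the shells and $W_1x'$. Hence, for $x$ in the shell $S$,
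$$(TF)(x,y)=\frac1{c_D\gamma(S)}\int_S\mathbb E_O\Big[\big(1+\langle\hat x_E,\hat x'_E\rangle+\langle\hat x_\perp,O\hat x'_\perp\rangle\big)^D\Big]\,g(W_1x'+W_2y)\,d\gamma(x').$$
The moment $\mathbb E_O\langle\hat x_\perp,O\hat x'_\perp\rangle^j$ vanishes for odd $j$. For even $j$, it is a constant times
$$\|\hat x'_\perp\|^j\,(1-\|\hat x_E\|^2)^{j/2}.$$
Thus, the expectation in the integral is a polynomial of degree at most $D$ in $\hat x_E$, with coefficients that are bounded functions of $x'$.

After integration, $TF$ is a sum of terms $1_S(x)\mu(\hat x_E)\,v_{S,\mu}(y)$. Here $\mu$ ranges over the monomials of degree at most $D$ on $E$, and each $v_{S,\mu}$ is bounded and measurable on $X$. The number of terms is at most $J(D+1)^k\le L^{36k}$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

The following lemma is a weighted form of the fact that binary RBMs efficiently represent symmetric functions (Martens et al., 2013; Gu et al., 2019).

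**Lemma B.1.** *Let $t(h)=\sum_{i=1}^Ns_ih_i$ have integer coefficients, let $S=\sum_i|s_i|$, and let $|g|\le K$ on the integers in $[-S,S]$. For every $\lambda>0$, there is a sum of one affine function and $S+N$ softplus units that differs from $g(t(h))$ by at most $(S+N)e^{-\lambda}$ on $\{0,1\}^N$. Every unit has output weight 1, and all parameters are bounded by a polynomial in $N,S,K,\lambda$.*

*Proof.* Let $t_0$ be the minimum of $t$, so that $t\in\{t_0,\dots,t_0+S\}$. Put $\Lambda=2K+\lambda$ and $\Lambda'=\Lambda S^2+\lambda$. Define
$$\ell_j=\Lambda\big(2(t-j)+1\big)+g(j)-g(j-1)\qquad(t_0<j\le t_0+S),$$
$$\ell'_i=\Lambda'(2h_i-1)-\Lambda s_it\qquad(1\le i\le N).$$
All these affine functions have absolute value at least $\lambda$ on the cube. Moreover, $\ell_j>0$ exactly when $t\ge j$, and $\ell_i'>0$ exactly when $h_i=1$. Hence,
$$\sum_j[\ell_j]_++\sum_i[\ell'_i]_+=\Lambda(t-t_0)^2+g(t)-g(t_0)+\Lambda'\sum_ih_i-\Lambda t^2 .$$
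The right-hand side is $g(t)$ plus an affine function. Replacing $[\cdot]_+$ by $\mathrm{sp}$ changes each term by at most $e^{-\lambda}$. ∎

Let $L=\lceil Cd^4/\epsilon\rceil$ for a large absolute constant $C$. Let $\sigma=1/L$ and $\Gamma=\{j/L^2:j\in\mathbb Z,\ |j|\le L^3\}$. For $u\in\mathbb R^d$, let $\bar u$ be a nearest point of $\Gamma^d$.

**A Gaussian mixture close to $q$.** Consider the probability density $\tilde q(u)=\gamma(u)e^{\Phi(\bar u)}/\tilde Z$. For $u\sim\tilde q$ and an independent $\xi\sim\gamma$, let $\pi$ be the law of $\bar u$, and let $p_0$ be the law of $\bar u+\sigma\xi$. We claim that $\mathrm{KL}(q\|p_0)=O(d^4/L)$.

Compare two joint laws of $(z,u)$. In the first, $z\sim q$ and $u=z+\sigma\xi$. In the second, $u\sim\tilde q$ and $z=\bar u+\sigma\xi$. Taking marginals does not increase the divergence. Hence, with expectations under the first law,
$$\mathrm{KL}(q\|p_0)\le\frac{d\sigma^2}2+\mathbb E[\Phi(z)-\Phi(\bar u)]+\log\frac{\tilde Z}Z+\frac{\mathbb E\big[\|z-\bar u\|^2-\|z-u\|^2\big]}{2\sigma^2}. \tag{5}$$

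Applying (1) to $\|z\|^2/4$ gives $\mathbb E\|z\|^2\le4d$. If $|u_i|\le L$ then $|u_i-\bar u_i|\le1/(2L^2)$, and otherwise $|u_i-\bar u_i|\le|u_i|$. By (3), the density of $u$ is at most $e^n$ times that of $\mathcal N(0,(1+\sigma^2)I)$. Therefore,
$$\mathbb E\|u-\bar u\|^2\le\frac d{4L^4}+O\big(de^ne^{-L^2/8}\big)\le\frac d{L^4}.$$

By the Cauchy–Schwarz inequality, the last term of (5) is at most $d/(2L^2)+d/L$. Also $\mathbb E\|z-\bar u\|^2\le4d/L^2$, so (3) shows that the second term is $O(d^4/L)$. For the third term, (3) gives $|\Phi(\bar z)-\Phi(z)|\le d^4/L$ on $[-L,L]^d$. Hence,
$$\frac{\tilde Z}Z=\mathbb E_qe^{\Phi(\bar z)-\Phi(z)}\le e^{d^4/L}+2de^{2n}e^{-L^2/2}=1+O(d^4/L).$$
This proves the claim.

**Implementing the mixture.** The first hidden layer has $N=n|\Gamma|^2$ units $h_{i\alpha\beta}$, where $1\le i\le n$ and $\alpha,\beta\in\Gamma$. Define the linear forms
$$x_i(h)=\sum_{\alpha,\beta}\alpha h_{i\alpha\beta},\qquad y_i(h)=\sum_{\alpha,\beta}\beta h_{i\alpha\beta},$$
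$$s_i(h)=\sum_{\alpha,\beta}h_{i\alpha\beta},\qquad t_l(h)=n\sum_{i,\alpha,\beta}G_{il}\alpha\beta h_{i\alpha\beta},$$
and let $Mh=(x(h),y(h))$. After multiplication by $L^4$, each form has integer coefficients whose absolute values sum to $\mathrm{poly}(L)$.

Let $\omega(\alpha)$ be the Gaussian measure of the real numbers that round to $\alpha$. Then $0\le-\log\omega(\alpha)\le O(L^2)$. Set
$$\mathcal E(h)=\sum_{i,\alpha,\beta}h_{i\alpha\beta}\log\big(\omega(\alpha)\omega(\beta)\big)+\sum_{l=1}^r\cos t_l(h)-(N+n+L)\sum_{i=1}^n1[s_i(h)\ne1].$$
Call $h$ *valid* if $s_i(h)=1$ for all $i$. The map $M$ is a bijection from the valid vectors to $\Gamma^d$, and $e^{\mathcal E(h)}=\tilde Z\,\pi(Mh)$ for valid $h$. The sum of $e^{\mathcal E(h)}$ over invalid $h$ is at most $2^Ne^{r-N-n-L}\le e^{-L}\tilde Z$, since $\tilde Z\ge e^{-r}$.

In a DBN, the log-probability of $h$ is an affine function plus one softplus unit for each coordinate of $h'$. Apply Lemma B.1 to each nonlinear term of $\mathcal E$. With $\mathrm{poly}(L)$ units and weights, we can make this log-probability equal to $\mathcal E$, up to an additive constant and a uniform error of $1/L$. We take $b=0$.

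In a DBM, we take $b=0$ and $W=M^\top/\sigma^2$. Then again $z\mid h\sim\mathcal N(Mh,\sigma^2I)$. Integrating out $z$ adds $\sum_i(x_i(h)^2+y_i(h)^2)/(2\sigma^2)$ to the log-probability of $h$. We cancel these $d$ terms by further applications of Lemma B.1.

In both models, every valid $h$ has probability at least
$$\frac{e^{-2/L}}{1+e^{-L}}\,\pi(Mh)\ge e^{-3/L}\pi(Mh).$$
Hence $p\ge e^{-3/L}p_0$ everywhere, and $\mathrm{KL}(q\|p)\le\mathrm{KL}(q\|p_0)+3/L\le\epsilon$. ∎

### B.2 Proof of Theorem 4.2

We first implement a single cosine.

**Lemma B.2.** *Let $a\in\mathbb R$, and let $\tau\ge1$ satisfy $\cos\tau=0$. Let $J$ be a positive integer such that $\Delta=2\tau/J$ satisfies $4|a|\Delta\le1$. There are $b_1,\dots,b_J\in\mathbb R$ and an affine function $\ell$ such that*
$$\Psi(t)=\sum_{j=1}^J\mathrm{sp}(t-b_j)-\frac{t^2}{2\Delta}+\ell(t)$$
*satisfies, for all $t\in\mathbb R$ and with $\eta=\tau\Delta(1+4|a|)^2$,*
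$$-\eta-\frac4\Delta e^{|t|-\tau}\le\Psi(t)-a\cos t\le\eta .$$

*Proof.* The logistic density $\mathrm{sig}'$ is even, and its characteristic function at 1 is $\kappa=\pi/\sinh\pi>1/4$. Let $\alpha=a/\kappa$. Let $u_1,\dots,u_J$ be the midpoints of the $J$ equal subintervals of $[-\tau,\tau]$, and put $b_j=u_j+\Delta\alpha\sin u_j$.

We expand each term to first order around $t-u_j$, and then replace the two resulting sums by integrals. Since $0\le\mathrm{sp}''\le1/4$, the errors of these three steps are at most $\tau\Delta\alpha^2/4$, $\tau\Delta/48$ and $\tau\Delta|\alpha|$. Thus, up to an error of at most $\eta$, the sum $\sum_j\mathrm{sp}(t-b_j)$ equals
$$\frac1\Delta\int_{-\tau}^\tau\mathrm{sp}(t-u)\,du-\alpha\int_{-\tau}^\tau\sin(u)\,\mathrm{sig}(t-u)\,du. \tag{6}$$

Let $Q(v)=\int_{-\infty}^v\mathrm{sp}(s)\,ds$. Integrating the inequality $\mathrm{sig}'\le\mathrm{sig}$ twice gives $\mathrm{sig}\le\mathrm{sp}\le Q$. Also $Q(v)\le e^v$. Since $\mathrm{sp}(v)-\mathrm{sp}(-v)=v$, we have $Q(v)+Q(-v)=v^2/2+2Q(0)$. Put
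$$D(t)=Q(t-\tau)+Q(-t-\tau)\in[0,2e^{|t|-\tau}].$$
The first term of (6) is then $\big((t+\tau)^2/2+2Q(0)-D(t)\big)/\Delta$.

Since $\cos\tau=0$, integration by parts shows that the second term of (6), including its sign, is $\alpha\int_{-\tau}^\tau\cos(u)\,\mathrm{sig}'(t-u)\,du$. Over the whole line, this expression equals $a\cos t$. The omitted tails have absolute value at most
$$|\alpha|\big(\mathrm{sig}(t-\tau)+\mathrm{sig}(-t-\tau)\big)\le|\alpha|D(t)\le D(t)/\Delta.$$
Choosing $\ell$ to cancel the affine part, we obtain $-\eta-2D(t)/\Delta\le\Psi(t)-a\cos t\le\eta$. ∎

Let $q\propto\gamma e^\Phi$ be benign, and assume without loss of generality that $H\ge d$. Let $L=\lceil CH/\epsilon\rceil$ for a large absolute constant $C$. Since $q\le e^{2H}\gamma$, the complement of the box $[-L,L]^d$ has $q$-probability at most $2de^{2H-L^2/2}\le e^{-2H}/L$.

**A trigonometric approximation.** Extend $\Phi$ from the box by reflections. This gives a $\mathrm{poly}(L)$-Lipschitz function with period $4L$ in each coordinate. The Fejér kernel of degree $K$ for this period is a probability density with first absolute moment $O(L\log K/K)$. Convolve with it in each coordinate, for a large enough $K=\mathrm{poly}(L)$.

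We obtain a trigonometric polynomial $\Phi_0$ with $|\Phi_0|\le H$ everywhere and $|\Phi_0-\Phi|\le1/L$ on the box. Consequently,
$$\mathbb E_q[\Phi-\Phi_0]+\log\mathbb E_qe^{\Phi_0-\Phi}\le O(1/L). \tag{7}$$
Write
$$\Phi_0(z)=a_0+\sum_{l=1}^Na_l\cos t_l(z),\qquad t_l(z)=\langle w_l,z\rangle+\varphi_l,$$
where $|a_l|\le H$, $|\varphi_l|\le\pi$ and $0<\|w_l\|\le\mathrm{poly}(L)$.

Complete each $w_l$ to an orthogonal basis of vectors of equal length, and add the new vectors as terms with coefficient and phase zero. After this, $N\le d(2K+1)^d$, and $\sum_lw_lw_l^\top$ is a nonnegative multiple of the identity.

**The RBM.** Apply Lemma B.2 to each $a_l$, with a common $\tau$ and with $J=\lceil2LN\tau^2(1+4H)^2\rceil$. Its hypothesis holds, $\eta\le1/(LN)$, and $1/\Delta\le J$. Let
$$f(z)=a_0+\sum_{l=1}^N\Psi_l(t_l(z)).$$
Then $p\propto\gamma e^f$ is an isotropic RBM with $NJ$ hidden units, and $f\le\Phi_0+1/L$ everywhere.

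For the other direction,
$$\mathbb E_qe^{|t_l|}\le2e^{2H+\pi+\|w_l\|^2/2}=e^{\mathrm{poly}(L)}.$$
Since $\log(NJ)\le\mathrm{poly}(L)+2\log\tau$, we can choose $\tau=\mathrm{poly}(L)$ with $\cos\tau=0$ such that $4J\sum_l\mathbb E_qe^{|t_l|-\tau}\le1/L$. Then $\mathbb E_qf\ge\mathbb E_q\Phi_0-2/L$. Together with (7), this gives
$$\mathrm{KL}(q\|p)=\mathbb E_q[\Phi-f]+\log\mathbb E_qe^{f-\Phi}\le O(1/L)\le\epsilon .$$
The number of hidden units is $NJ\le N^2\,\mathrm{poly}(L)=(d/\epsilon)^{O(d)}$. ∎
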